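\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathbb{D}_{\mathrm{KL}}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}

\title{Truthful Target Sets: A Characterization of Strategyproof\\ Multi-Objective and Multi-Group RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-group model of Reinforcement Learning from Human Feedback (RLHF) introduced by Xiong and Singh, all groups share $m$ reward functions. Each group states its wishes as a target set, given by objective weights, an exponent $p$ and a threshold. We ask which deterministic rules, using no payments, make honest reporting a dominant strategy. For linear aggregation we determine all unanimous rules of this kind on every finite instance. The weight space decomposes uniquely into blocks whose rewards are statistically independent given the prompt. A rule is truthful exactly when it takes a generalized median on each one-dimensional block and obeys a single group on each larger block. No continuity or anonymity is assumed. For non-linear aggregation, independence no longer helps. With three or more non-redundant objectives and any publicly known finite exponents below one, every unanimous truthful rule is a dictatorship. With two objectives, a median works for all these exponents.
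\end{abstract}

\section{Introduction}

A language model that serves several communities has to settle their disagreements. \citet{xiong} model the situation in which the communities agree on how helpful, harmless or humorous a response is, and disagree on how much each quality matters. A group is satisfied when a weighted $p$-mean of the KL-regularized rewards reaches its threshold. The provider minimizes either the distance to the intersection of the resulting target sets (consensus) or an aggregate of the distances to them (malfare).

The target sets come from the groups themselves. The weights are inferred from the objectives that a group chooses to comment on, and the threshold may be supplied directly. A group can therefore behave as if it had a different target. Under both consensus and malfare, one group can in this way move the model arbitrarily close to its favorite policy (Example~\ref{ex:inflate}). We study whether any other rule avoids this.

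\paragraph{Linear Aggregation}
When $p=1$, the loss of a group is a KL divergence from the deployed policy to its favorite one. Near the favorite, this is approximately a squared Euclidean distance between weight vectors. For Euclidean losses, the coordinate-wise median in any orthogonal frame is truthful. This suggests decorrelating the rewards and then taking medians.

\begin{center}
\textbf{\textit{Question 1: For which rewards can the weights be aggregated truthfully,\\ and by which rules?}}
\end{center}

The condition turns out to be full statistical independence. The rewards fix the coordinates in which a vote is possible, and for most rewards there are none.

\paragraph{Non-Linear Aggregation}
An exponent $p<1$ expresses a wish for balance among the objectives. What a group wants in one coordinate can then depend on what it has received in another, even when the rewards are independent.

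\begin{center}
\textbf{\textit{Question 2: Can groups that value balance share control\\ of the model truthfully?}}
\end{center}

They can with two objectives, and never with more. Our contributions are the following.
\begin{itemize}
\item We characterize all unanimous strategyproof rules for linear aggregation, for any number of groups, objectives and prompts (Theorem~\ref{thm:linear}).
\item For target sets with exponents in $(-\infty,1)$ and $m\ge3$, we prove that only dictatorships remain, on every instance without redundant objectives (Theorem~\ref{thm:target}).
\item We show that for anonymous rules the obstruction already occurs on a finite set of reports, and persists when small gains from lying are tolerated (Corollary~\ref{cor:robust}).
\end{itemize}

\section{Related Works}

\paragraph{Incentives in RLHF}
\citet{sun} obtain truthful fine-tuning with several reward models by charging payments. Without payments, \citet{kleine} prove that a strategyproof method loses a factor equal to the number of labelers in the worst case. They also give an approximately strategyproof median method when the attainable feature expectations form a hyperrectangle. \citet{wojtowicz} study linear utilities over the impacts of a model and show that random dictatorships are strategyproof and unanimous. Our results concern each individual instance of the regularized problem, and identify all of its deterministic truthful unanimous rules.

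\paragraph{Strategyproof Social Choice}
Generalized medians on a line are due to \citet{moulin}. In higher dimensions, separable preferences lead to coordinate-wise rules \citep{border,lebreton}, and general quadratic preferences lead to dictatorship \citep{zhou}. Those domains contain many preferences with the same favorite outcome. Our linear domain has just one for each favorite, as does the Euclidean domain. There, \citet{kim} and \citet{peters} characterize anonymous rules in the plane, and \citet{jia} studies rigidity and the optimality of medians. \citet{tang} obtain dictatorship for strictly convex norms under the stronger requirement of group-strategyproofness. The KL losses considered here are neither symmetric nor translation invariant, and we know of no earlier characterization for them with general rewards. Table~\ref{tab} summarizes the comparison.

\paragraph{Techniques}
We use option sets in the manner of \citet{peleg}, and the standard induction that merges two voters. \citet{bbs} showed that sufficiently smooth strategyproof lottery rules are mixtures of one-agent rules. Our Lemma~\ref{lem:reg} treats the corresponding differential constraints without smoothness. Lemma~\ref{lem:rigid} uses the fact that a positive affine function on a whole line is constant, a step familiar from proofs of the cylinder theorem of \citet{hartman}.

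\begin{table}[h]\centering\footnotesize
\caption{Characterizations of deterministic unanimous truthful rules.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Losses & Extra condition & Rules\\ \midrule
\citet{border} & separable quadratic & none & coordinate-wise medians\\
\citet{zhou} & all quadratic, dimension $\ge2$ & none & dictatorships\\
\citet{peters} & Euclidean plane & anonymity & rotated medians\\
\citet{tang} & strictly convex norm & group-strategyproofness & dictatorships\\
Theorem~\ref{thm:linear} & regularized rewards, $p=1$ & none & block rules\\
Theorem~\ref{thm:target} & target sets, $p<1$, $m\ge3$ & none & dictatorships\\ \bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notations}

The prompt set $\mathcal X$ and the response set $\mathcal Y$ are finite, as they are for a model with bounded input and output length. The prompt distribution $\rho$ and the reference policy $\pref$ have full support, and $\beta>0$. The reward vector $r(x,y)\in\RR^m$, $m\ge2$, is known to the provider. Expectations and divergences are averaged over $x\sim\rho$. Let
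\[
H=\{d\in\RR^m:\ip{\one}{d}=1\},\qquad E=\{u\in\RR^m:\ip{\one}{u}=0\},\qquad o=\one/m.
\]
We write $\Delta\subset H$ for the simplex and $\Delta^\circ$ for its relative interior.

\subsection{Multi-Objective Learning}
The regularized reward vector of a policy is $S(\pi)=\EE_\pi[r]-\beta\KL(\pi\|\pref)\one$. For a direction $d\in H$, define
\[
\pi^d(y\mid x)\propto\pref(y\mid x)e^{\ip{d}{r(x,y)}/\beta},\qquad
A(d)=\beta\sum_x\rho(x)\log\sum_y\pref(y\mid x)e^{\ip{d}{r(x,y)}/\beta},
\]
and put $S(d)=S(\pi^d)$. Direct substitution gives $\ip{a}{S(\pi)}=A(a)-\beta\KL(\pi\|\pi^a)$ for $a\in H$. Hence $\ip{\cdot}{S(d)}$ is the affine function tangent to $A$ at $d$, and
\[
D(a,d):=A(a)-\ip{a}{S(d)}=\beta\KL(\pi^d\|\pi^a).
\]
The function $A$ is real analytic on all of $H$. Its Hessian is
\begin{equation}\label{eq:g}
g_d(u,v)=\frac1\beta\sum_x\rho(x)\operatorname{Cov}_{\pi^d(\cdot\mid x)}\big(\ip ur,\ip vr\big),\qquad u,v\in E.
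\end{equation}
Throughout the paper we exclude redundant objectives.

\begin{assumption}\label{ass}
For no nonzero $u\in E$ is $\ip{u}{r(x,y)}$ a function of $x$ alone.
\end{assumption}

This says that different directions give different policies. It makes every $g_d$ positive definite.

Only the policies $\pi^d$ with $d\in\Delta$ are undominated. Indeed, given $\pi$, let $d$ minimize $A(d)-\ip{d}{S(\pi)}$ over $\Delta$. The first-order condition toward the $i$-th vertex gives $S_i(d)-S_i(\pi)\ge\beta\KL(\pi\|\pi^d)$ for every $i$. We therefore take the outcome of a rule to be a direction.

\subsection{Multi-Group Learning with Strategic Groups}
There are $N\ge2$ groups. Group $n$ has a public exponent $p=p^{(n)}\in(-\infty,1]$ and a private type $(\alpha,c)\in\Delta^\circ\times(0,\infty)$. Following \citet{xiong}, its loss at $d\in\Delta$ is the Euclidean distance
\[
\dist\big(S(d),W^\alpha_{p,c}\big),\qquad
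W^\alpha_{p,c}=\Big\{z\in\RR^m_{\ge0}:\Big(\sum_i\alpha_iz_i^p\Big)^{1/p}\ge c\Big\}.
\]
The mean is extended by continuity to $p=0$ and to vectors with zero coordinates. We also consider \emph{linear groups}, which have a type $a\in\Delta^\circ$ and loss $D(a,d)$. This is the case $p=1$ with a large threshold, up to a positive affine change of the loss.

A \emph{rule} maps each profile of reported types to a direction. It is \emph{strategyproof}, or truthful, if no group can ever lower its loss by changing its own report. It is \emph{unanimous} if it outputs $d$ whenever $d$ is the unique optimum of every group, and \emph{onto} if its range contains $\Delta^\circ$. Unanimous rules are onto, by Lemma~\ref{lem:target}(a). A rule is \emph{anonymous} if permuting the reports does not change the outcome. It is \emph{dictatorial} if the outcome always minimizes the loss of one fixed group.

\begin{example}[Inflating the threshold]\label{ex:inflate}
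Fix $b\in\Delta^\circ$ and the reports of all groups but one. Let that group report $\alpha_i\propto b_i^{2-p}$ and a threshold $c\to\infty$. By Lemma~\ref{lem:target}(b), its reported loss is
\[
c\,\phi(0)-\ip{b}{S(d)}/\|b\|_2+O(1/c),\qquad \phi(0)>0,
\]
and every coordinate of the nearest point of its target tends to infinity. That point eventually lies in all the other targets, so the consensus objective equals this group's loss. In the malfare objective $\sum_n\zeta_n\dist(S(d),W^{(n)})^{2q}$, where $\zeta_n>0$ and $q\ge1$, the variation of this group's term has order $c^{2q-1}$ while the other terms stay bounded. In both cases the minimizers converge to $b$.
\end{example}

\section{Truthful Rules with Linear Aggregation}

In this section all groups are linear. Rules may output any $d\in H$, so rules with values in $\Delta$ are included.

Call $E=U\oplus V$ a \emph{splitting} if $g_d(U,V)=0$ for every $d\in H$. Equivalently, $A$ is a function of the $U$-component plus a function of the $V$-component. The next lemma, proved in Appendix~\ref{app:aux}, explains what this means for the rewards.

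\begin{lemma}[Blocks]\label{lem:blocks}
\emph{(a)} Fix any $d\in H$. A decomposition $E=U\oplus V$ is a splitting if and only if, for every prompt $x$, the families $(\ip ur)_{u\in U}$ and $(\ip vr)_{v\in V}$ are independent under $\pi^d(\cdot\mid x)$.

\emph{(b)} There is a unique decomposition $E=E_1\oplus\dots\oplus E_L$ into nonzero subspaces, called blocks, such that the splittings are exactly the decompositions obtained by dividing the blocks into two sets.
\end{lemma}

Let $d^j$ be the $E_j$-component of $d-o$. Then
\begin{equation}\label{eq:sep}
A(d)=\sum_jA_j(d^j),\qquad D(a,d)=\sum_jD_j(a^j,d^j),
\end{equation}
where $D_j$ is the Bregman divergence of $A_j$. On a one-dimensional block the coordinates $a^j$ of the types fill an interval $(l,h)$. A \emph{generalized median} on this interval is a map
\begin{equation}\label{eq:median}
(t_1,\dots,t_N)\mapsto\max_{C\subseteq[N]}\min\Big\{\gamma_C,\ \min_{n\in C}t_n\Big\},
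\end{equation}
where the constants $\gamma_C$ are nondecreasing in $C$, with $\gamma_\emptyset=l$ and $\gamma_{[N]}=h$. Order statistics and dictatorships are examples.

\begin{theorem}[Linear Aggregation]\label{thm:linear}
A rule $f:(\Delta^\circ)^N\to H$ is unanimous and strategyproof if and only if
\[
f(a_1,\dots,a_N)^j=f_j(a_1^j,\dots,a_N^j)\qquad\text{for every block }j,
\]
where $f_j$ is a generalized median if $\dim E_j=1$, and $f_j$ returns the report of a fixed group $n_j$ if $\dim E_j\ge2$.
\end{theorem}

We call these \emph{block rules}. The proof starts from an exact identity for two groups. For every $d$ on the segment between $a$ and $b$, truthfulness and unanimity force
\[
S(f(a,b))+S(d)=S(f(a,d))+S(f(d,b)).
\]
Thus a compromise produces parallelograms inscribed in the surface of reward vectors. We continue them analytically far outside the simplex, where the policies concentrate on tied responses. Since there are finitely many patterns of ties, the two groups can divide control in only finitely many ways. At almost every $d$, each of these ways must be a splitting.

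\begin{corollary}\label{cor:linear}
An anonymous, unanimous and strategyproof rule into $H$ exists if and only if every block is one-dimensional. If $m\ge3$ and $|\mathcal Y|\ge m$, then for Lebesgue-almost every reward table, and all $\rho,\pref,\beta$, every unanimous strategyproof rule is dictatorial.
\end{corollary}

\begin{example}[Three objectives with a fair vote]\label{ex:bits}
Take one prompt, responses $y\in\{0,1\}^2$, a uniform reference policy and $r=(y_1,\ y_2,\ 1-(y_1+y_2)/2)$. The two bits are independent under every $\pi^d$. There are two blocks, with coordinates $d_1-d_3/2$ and $d_2-d_3/2$. For odd $N$, taking the median of each is anonymous, unanimous and strategyproof. Since any two majorities intersect, each closed quadrant around the outcome contains a report. The outcome thus lies in the convex hull of the reports, and hence in $\Delta$.
\end{example}

Finiteness matters in Theorem~\ref{thm:linear}. Gaussian rewards would make $A$ quadratic, and every orthogonal frame for its Hessian would give a truthful median. A Gaussian approximation of the rewards therefore gives the wrong answer to Question~1.

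\section{Truthful Rules for General Preference Aggregation}

We now return to groups that report target sets. Rules take values in $\Delta$.

\subsection{Two Objectives}
With two objectives the undominated policies form a curve, and the classical median argument applies.

\begin{theorem}[Two Objectives]\label{thm:two}
Let $m=2$ and $p^{(n)}\in(-\infty,1]$. Let $t_n$ be the smallest $t\in[0,1]$ for which $(t,1-t)$ minimizes the reported loss of group $n$, and let $t^*$ be the lower median of $t_1,\dots,t_N$. The rule that outputs $(t^*,1-t^*)$ is unanimous and strategyproof, and treats the reported target sets symmetrically.
\end{theorem}

Every experiment of \citet{xiong} uses a pair of objectives, so this rule is available in those settings.

\subsection{Three or More Objectives}

\begin{theorem}[Non-Linear Aggregation]\label{thm:target}
Let $m\ge3$ and $p^{(n)}\in(-\infty,1)$ for every $n$. Every onto strategyproof rule is dictatorial.
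\end{theorem}

The exponents may be equal or different, and nothing beyond Assumption~\ref{ass} is required of the rewards. The condition $m\ge3$ is necessary by Theorem~\ref{thm:two}. The condition $p<1$ cannot be dropped either. In Example~\ref{ex:bits}, add a constant to the rewards so that $S\ge0$. The loss for $p=1$ is then $\max\{c-\ip{\alpha}{S(d)},0\}/\|\alpha\|_2$, and the median rule remains truthful for all thresholds.

The proof uses the manipulation of Example~\ref{ex:inflate}. Groups with very large thresholds are nearly linear, so any truthful rule has a block rule as a limit. If two groups control different blocks, the term of order $1/c$ makes the choice of one depend on the choice of the other. The latter group can exploit this dependence.

Although this argument sends thresholds to infinity, for anonymous rules the obstruction is finite and stable.

\begin{corollary}[Approximate Truthfulness]\label{cor:robust}
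Suppose that the groups are linear and some block has dimension at least two, or that $m\ge3$ and the groups have a common exponent $p\in(-\infty,1)$. Then there are a finite set of types and $\varepsilon>0$, depending on the instance and on $N$, with the following property. Every anonymous rule from profiles of these types to $\Delta$ either lets some group gain more than $\varepsilon$ by lying, or is more than $\varepsilon$ from optimal at a profile of identical types.
\end{corollary}

\section{Conclusion}
We have determined when groups that share reward functions can truthfully share control of one model. Linear groups can vote along independent one-dimensional components of the rewards, and must hand each remaining component to a single group. Groups with curved target sets can share control only when there are two objectives. These restrictions hold with known rewards, so better reward estimation cannot remove them.

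Several questions remain. We have not treated lotteries over deployed models. Theorem~\ref{thm:target} uses the privacy of the threshold, and does not cover groups that report only weights and evaluate a fixed $p$-mean with $p<1$. Finally, the constant in Corollary~\ref{cor:robust} comes from compactness, and it would be useful to bound it by a measure of dependence among the rewards.

\appendix
\section{Proof of Theorems}

The proofs use lemmas from Appendices~\ref{app:two} and~\ref{app:aux}, which do not depend on the results proved here.

\paragraph{Conventions}
In Appendix~\ref{app:linear} and Appendix~\ref{app:two} we identify $H$ with $E$ by taking $o$ as the origin. We use an inner product ``$\cdot$'' on $E$ that makes the blocks orthogonal, and view $g_d$ as a block diagonal matrix. The gradient $\mu=\nabla A$ is bounded and Lipschitz, and is an analytic diffeomorphism onto an open set. On that set the convex conjugate $A^*$ is analytic, with
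\[
\nabla A^*(\mu(d))=d,\qquad \nabla^2A^*(\mu(d))=g_d^{-1}.
\]
We identify $S(d)$ with the affine function $\ip{a}{S(d)}=a\cdot\mu(d)-A^*(\mu(d))$. In these two parts, $E$ may be replaced by any sum of blocks, and the type set may be any nonempty bounded open convex set $\Theta\subset E$. We write $k=\dim E$, and $\Theta_j$ for the projection of $\Theta$ to $E_j$.

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

As a function of one report, Eq.~\eqref{eq:median} clips that report to an interval determined by the others. In dimension one, $D_j(t,\cdot)$ strictly decreases to the left of $t$ and strictly increases to its right. Hence each $f_j$ in a block rule is unanimous and strategyproof, and so is $f$ by Eq.~\eqref{eq:sep}.

We prove the converse by induction on $N$. For $N=1$ the rule is the identity.

\paragraph{Step 1: Continuity.}
Write $\bar a$ for the reports of groups $3,\dots,N$, and let $\tilde f(a,\bar a)=f(a,a,\bar a)$. This rule is unanimous. It is strategyproof, because the two equal reports can be changed one after the other. By induction it is a block rule. So $\nu(a)=\mu(\tilde f(a,\bar a))$ is Lipschitz, uniformly in $\bar a$, and Lemma~\ref{lem:reg} applies to $f(\cdot,\cdot,\bar a)$. Any two groups can play this role. Thus $M=\mu\circ f$ is Lipschitz and $f$ is continuous.

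\paragraph{Step 2: Decomposition.}
Fix $\bar a$, and let $P,Q$ be the Jacobians of $M$ in the first two reports. Outside finitely many hyperplanes, each point of $\Theta$ has a convex neighborhood $\Theta'\times\Theta''\subset E'\oplus E''$ on which $\tilde f(a,\bar a)=(a',e'')$. Here $E',E''$ are complementary sums of blocks, $a'$ is the $E'$-component of $a$, and $e''$ is constant.

On this neighborhood $\nu'$ vanishes on $E''$. By Lemma~\ref{lem:reg}(i), the rows and columns of $P$ and $Q$ belonging to $E''$ vanish when both reports are in the neighborhood. There we have $f(a,b,\bar a)=(f'(a',b'),e'')$, where $f'$ is a unanimous strategyproof rule on $\Theta'$. By Lemma~\ref{lem:two}(a), $P$ is block diagonal for almost all such $(a,b)$. Lemma~\ref{lem:reg}(ii), applied along a sequence $\varepsilon\to0$, extends this to almost all $(a,b)\in\Theta^2$.

The sets $\{a\in\Theta:a^j=t\}$ are convex, so $f^j$ depends on the first report only through $a^j$. The same holds for every group. This gives continuous unanimous rules $f_j:\Theta_j^N\to E_j$.

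Each $f_j$ is strategyproof. Indeed, near any point of $\Theta_j$ a type can be varied within $E_j$ alone, so the incentive constraints hold locally. With the other reports fixed, $t\mapsto A_j(t)-D_j(t,f_j(t))$ is therefore locally convex, and is locally supported at $t$ by the affine function $A_j-D_j(\cdot,f_j(t))$. On the convex set $\Theta_j$, local convexity and local support imply their global versions.

\paragraph{Step 3: Blocks of dimension at least two.}
The rule $\tilde f$ has a dictator on such a block. If the dictator is among groups $3,\dots,N$, then $f_j(\cdot,\cdot,\bar a^j)$ is constant on the diagonal, and hence constant by Lemma~\ref{lem:reg}(i). That group then dictates $f_j$. Otherwise $f_j(\cdot,\cdot,\bar a^j)$ is unanimous for every $\bar a^j$, and Lemma~\ref{lem:two}(b) makes group 1 or group 2 its dictator. By continuity and connectedness, this dictator does not depend on $\bar a^j$.

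\paragraph{Step 4: Blocks of dimension one.}
Let $\Theta_j=(l,h)$ and fix all reports but one. The range of $t\mapsto f_j(t)$ is an interval, and strategyproofness makes $f_j(t)$ its nearest point to $t$. So $f_j$ is nondecreasing and 1-Lipschitz in each variable. It extends continuously to $[l,h]^N$, and in each variable it satisfies
\[
f_j(t)=\max\{f_j(l),\min\{t,f_j(h)\}\}.
\]
Expanding in all $N$ variables gives Eq.~\eqref{eq:median}, where $\gamma_C$ is the value when $C$ reports $h$ and the rest report $l$. Unanimity gives $\gamma_\emptyset=l$ and $\gamma_{[N]}=h$. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}
The first claim is immediate from Theorem~\ref{thm:linear}. For the second, fix a prompt $x$. For almost every table, $\ip{u}{r(x,\cdot)}$ is nonconstant for all nonzero $u\in E$, and no four distinct responses satisfy
\[
r(x,y_1)+r(x,y_2)-r(x,y_3)-r(x,y_4)\in\RR\one.
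\]
In a splitting with $U,V\ne\{0\}$, each of the two families in Lemma~\ref{lem:blocks}(a) would take at least two values. By independence, all four combinations would occur, and they would give such a relation. Hence $E$ is a single block, of dimension $m-1\ge2$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
Write $S(t)$ for $S((t,1-t))$. The difference $S_1(t)-S_2(t)$ is the derivative of $A$, so it increases with $t$. For $t'<t<t''$ there is therefore $\theta\in(0,1)$ with
\[
S(t)-\theta S(t')-(1-\theta)S(t'')=\lambda\one
\]
for some $\lambda$. Pairing with $(t,1-t)$ shows that $\lambda\ge0$. The distance to a target set is convex and coordinate-wise nonincreasing. Hence the loss at $t$ is at most the larger of the losses at $t'$ and $t''$. In particular, the loss of group $n$ does not decrease as $t$ moves away from $t_n$. If $t^*\ne t_n$, a misreport can only move the median further from $t_n$ on the same side. This proves strategyproofness, and the other properties are immediate. \qed

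\subsection{Proof of Theorem~\ref{thm:target}}

\paragraph{Step 1: Adding linear types.}
Allow each group also to be linear. Given a profile $\tau$ of the enlarged domain and an integer $c\ge1$, form $\tau^{[c]}$ by replacing each linear type $b$ with the target type $(\alpha(b),c)$. Here $\alpha(b)_i\propto b_i^{2-p}$, with $p$ the exponent of the group concerned. Fix a nonprincipal ultrafilter on the positive integers, and let $\hat f(\tau)\in\Delta$ be the limit of $f(\tau^{[c]})$ along it.

The rule $\hat f$ extends $f$ and is strategyproof. For a true target type, the incentive inequality passes to the limit by continuity. For a true linear type, it follows from the expansion in Lemma~\ref{lem:target}(b).

Every $d\in\Delta^\circ$ is the outcome of some profile. Change the groups one at a time to the linear type $d$. The outcome stays $d$, since the changed group could restore it. So $\hat f$ is unanimous on linear profiles, where it is a block rule by Theorem~\ref{thm:linear}. Suppose, for a contradiction, that this block rule is not dictatorial. Since $\dim E\ge2$, there are then at least two blocks.

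\paragraph{Step 2: A region of shared control.}
Call $d\in\Delta^\circ$ generic if, on each one-dimensional block, $d^j$ differs from all the constants $\gamma_C$. Near $(d,\dots,d)$, such a block uses the rule $\max_{C\in\mathcal W}\min_{n\in C}t_n$, where $\mathcal W=\{C:\gamma_C>d^j\}$. For each strict ordering of the reports, this copies one group's report. Let $I_j(d)$ be the set of groups copied for some ordering. On a larger block, let $I_j(d)=\{n_j\}$.

Suppose that for each generic $d$ all the sets $I_j(d)$ equal one singleton $\{n(d)\}$. Then each family $\mathcal W$ equals $\{C:n(d)\in C\}$. On a given block these families are nested as $d$ varies, so $n(d)$ is constant. (If there is a larger block, it is constant by definition.) This forces $\gamma_C=h$ when $C$ contains that group and $\gamma_C=l$ otherwise, so the block rule is dictatorial.

Hence, for some generic $d$, two different groups are copied on two different blocks. Call them groups 1 and 2. Choose a profile near $(d,\dots,d)$ with suitable strict orderings, and freeze the reports of the other groups. We obtain open sets $\Omega_1,\Omega_2\subset\Delta^\circ$ and nonzero sums of blocks $U,V$ with $U\cap V=\{0\}$ such that
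\[
\hat f(a,b)=d(a,b):=e+\Pi_U(a-o)+\Pi_V(b-o),\qquad a\in\Omega_1,\ b\in\Omega_2.
\]
Here $e\in H$ is constant, $e-o$ has no component in $U\oplus V$, and $\Pi_U,\Pi_V$ are the projections along the remaining blocks.

\paragraph{Step 3: Giving group 2 a finite threshold.}
Fix $a_0\in\Omega_1$ and $b_0\in\Omega_2$. Let $\omega$ and $\kappa>0$ be given by Lemma~\ref{lem:target}(b) for $b_0$ and $p^{(2)}$. By the implicit function theorem, the equation
\[
b=\omega\big(\varepsilon S(d(a,b))\big)
\]
has a smooth solution $b(a,\varepsilon)\in\Omega_2$ near $(a_0,0)$. It depends on $a$ only through $\Pi_U(a-o)$, and
\begin{equation}\label{eq:bexp}
b(a,0)=b_0,\qquad \partial_\varepsilon b(a,0)=-\kappa\big(s-\ip{\one}{s}b_0\big),\quad\text{where } s=S(d(a,b_0)).
\end{equation}
For small $\varepsilon>0$ put $\tau=(\alpha(b_0),1/\varepsilon)$, $b=b(a,\varepsilon)$ and $d^*=d(a,b)$. We claim that $d':=\hat f(a,\tau)$ equals $d^*$.

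The loss of $\tau$ is a convex function of the reward vector, and its gradient at $S(d^*)$ is a negative multiple of $b$. Type $\tau$ could obtain $d^*$ by reporting $b$. Hence $\ip{b}{S(d')}\ge\ip{b}{S(d^*)}$. Conversely, no linear type gains by reporting $\tau$, so
\[
\ip{b'}{S(d')}\le\ip{b'}{S(d(a,b'))}\qquad\text{for all }b'\in\Omega_2.
\]
Thus $\ip{\cdot}{S(d')}$ supports the smooth right-hand side at $b$. So does $\ip{\cdot}{S(d^*)}$, by strategyproofness. The two affine functions coincide, which proves the claim.

\paragraph{Step 4: Group 1 can manipulate.}
Let group 2 report $\tau$. Let group 1 have linear type $a$ and report $a+tu$, with $u\in U$. By Step 3 and Eq.~\eqref{eq:sep}, the derivative of its loss at $t=0$ is
\[
g_{d^*}\big(\Pi_V(b-a),\ \Pi_V\partial_ub(a,\varepsilon)\big).
\]
This must vanish. Moving $a$ within $V$ changes neither $b$, $\partial_ub$ nor $d^*$. It follows that $\Pi_V\partial_ub(a,\varepsilon)=0$ for all small $\varepsilon>0$. Now Eq.~\eqref{eq:bexp} gives
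\begin{equation}\label{eq:sigma}
\Pi_V\big(\sigma-\ip{\one}{\sigma}b_0\big)=0,
\end{equation}
where $\sigma$ is the derivative of $S$ in the direction $u$ at $d_0=d(a_0,b_0)$. Differentiating the tangent function of $A$ and using Eq.~\eqref{eq:sep}, we find
\[
\ip{z}{\sigma}=g_{d_0}(z-d_0,u)=g_{a_0}(z-a_0,u)\qquad\text{for all }z\in H.
\]
So $\sigma$ does not depend on $b_0$. Varying $b_0$ within $V$ in Eq.~\eqref{eq:sigma} yields $\ip{\one}{\sigma}=0$. Taking $z=o$, we get $g_{a_0}(o-a_0,u)=0$ for every $u\in U$, that is, $\Pi_U(a_0-o)=0$. This cannot hold throughout the open set $\Omega_1$, a contradiction.

\paragraph{Step 5: From linear profiles to all profiles.}
Some group, say group 1, therefore dictates on linear profiles. Keep its type $a$ linear, and replace the other types by target types one at a time. Suppose that the outcome is $a$ for every linear report of group $n$, and is $d$ for a target report. Then $D(b,a)\le D(b,d)$ for all $b\in\Delta^\circ$. Letting $b\to d$ gives $d=a$. By induction, group 1 can obtain any $a\in\Delta^\circ$ whatever the others report. By strategyproofness and continuity of its loss, the outcome always minimizes that loss over $\Delta$. \qed

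\subsection{Proof of Corollary~\ref{cor:robust}}
The space of all rules into $\Delta$ is compact in the product topology. Each anonymity constraint, each incentive constraint with slack $\varepsilon$, and each $\varepsilon$-optimality constraint at a profile of identical types is closed and involves finitely many types. If the corollary failed, every finite family of these constraints could be met. Some rule would then meet all of them for all $\varepsilon>0$. It would be anonymous and strategyproof. It would also be unanimous in the linear case, and onto in the other case by Lemma~\ref{lem:target}(a). Theorem~\ref{thm:linear} or Theorem~\ref{thm:target} then gives a dictator on a block or on the whole space. Exchanging its report with that of a group whose unique optimum differs there contradicts anonymity. \qed

\section{Structure of Rules for Two Groups}\label{app:two}

Throughout this appendix $f:\Theta^2\to E$ is strategyproof for linear groups, and $M(a,b)=\mu(f(a,b))$. The first lemma does not require unanimity.

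\begin{lemma}[Regularity and Additivity]\label{lem:reg}
Suppose that $\nu(a)=M(a,a)$ is $\Lambda$-Lipschitz.
\begin{enumerate}
\item[(i)] $M$ is $\Lambda$-Lipschitz in each argument. Almost everywhere, $P=\partial_aM$ and $Q=\partial_bM$ are symmetric, with $0\preceq P(a,b)\preceq\nu'(a)$ and $0\preceq Q(a,b)\preceq\nu'(b)$.
\item[(ii)] For each $\varepsilon\in(0,1]$, $P(a,b)=P(a,a+\varepsilon(b-a))$ almost everywhere.
\item[(iii)] For all $a,b\in\Theta$ and $d\in[a,b]$, $\ S(f(a,b))+S(f(d,d))=S(f(a,d))+S(f(d,b))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_1(a,b)=\ip{a}{S(f(a,b))}$ and $J_2(a,b)=\ip{b}{S(f(a,b))}$. These functions and $M$ are bounded. By strategyproofness, $J_1(\cdot,b)$ and $J_2(a,\cdot)$ are maxima of affine functions. They are thus convex, with subgradient $M(a,b)$ at $a$ and at $b$ respectively. Also,
\begin{equation}\label{eq:J}
J_2-J_1=(b-a)\cdot M.
\end{equation}

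\emph{Measurability.} For fixed $a$, $M(a,\cdot)$ is almost everywhere the gradient of a convex function. By Eq.~\eqref{eq:J}, $J_1(a,\cdot)$ is Lebesgue measurable. Since $J_1$ is continuous in $a$, it is jointly measurable, and likewise $J_2$. By Fubini's theorem, $M=\nabla_aJ_1=\nabla_bJ_2$ almost everywhere, and hence as distributions.

\emph{Behavior at the diagonal.} The incentive constraints of the two groups give
\[
\ip{b}{S(f(a,a))}\le J_2(a,b)\le J_1(b,b),
\]
with equality at $b=a$. So $b\mapsto J_1(b,b)$ is convex and has the continuous subgradient selection $\nu$, which makes it $C^1$. The same inequalities then show that $J_2(a,\cdot)$ is differentiable at $a$ with gradient $\nu(a)$. Subgradients of a convex function converge at a point of differentiability. Therefore $M(a,b)\to\nu(a)$ as $b\to a$.

\emph{A differential identity.} The distribution $T_{ijl}=\partial_{a_i}\partial_{b_j}M_l$ is symmetric in $(i,l)$ and in $(j,l)$, hence in all three indices. Apply $\partial_{a_i}\partial_{b_j}$ to Eq.~\eqref{eq:J}. The terms $\partial_{a_i}M_j-\partial_{b_j}M_i$ occur on both sides and cancel, leaving
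\begin{equation}\label{eq:T}
\sum_l(b-a)_lT_{ijl}=0.
\end{equation}
By symmetry of $T$, this says that $((b-a)\cdot\nabla_b)P=0$.

\emph{Proof of (i) and (ii).} Use the variables $(a,w)$ with $w=b-a$. Let $\chi\ge0$ be a test function on $\{(a,w):a,a+w\in\Theta\}$, and put $\chi_\varepsilon(a,w)=\varepsilon^{-k}\chi(a,w/\varepsilon)$. For $\varepsilon\le1$ this is again a test function, because $\Theta$ is convex. Since $\partial_\varepsilon\chi_\varepsilon=-\varepsilon^{-1}\operatorname{div}_w(w\chi_\varepsilon)$, the pairing $P[\chi_\varepsilon]$ does not depend on $\varepsilon$. Both $P$ and $Q$ are positive semidefinite distributions, and $P+Q$ is the derivative of $M$ in $a$ at fixed $w$. By dominated convergence, as $\varepsilon\to0$,
\[
0\preceq P[\chi]\preceq(P+Q)[\chi_\varepsilon]
=-\iint M(a,a+\varepsilon w)\,\nabla_a\chi(a,w)^\top\,da\,dw
\ \longrightarrow\ \iint\nu'(a)\chi\,da\,dw .
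\]
So $P$ is a bounded function with $0\preceq P\preceq\nu'(a)$, and (ii) holds. The bound on $Q$ is symmetric.

It follows that $M$ agrees almost everywhere with a map $\bar M$ that is $\Lambda$-Lipschitz in each argument. For almost every $b$, the convex function $J_1(\cdot,b)$ has the continuous weak gradient $\bar M(\cdot,b)$. It is then $C^1$, and $M(a,b)=\bar M(a,b)$ for every $a$. Consequently, for every $a$, the two maps agree for almost every $b$. The same argument for $J_2(a,\cdot)$ gives $M=\bar M$ everywhere.

\emph{Proof of (iii).} The map $(d,w,s,t)\mapsto(d+sw,d+tw)$ is a submersion for $s<t$. The chain rule for distributions and Eq.~\eqref{eq:T} give $\partial_s\partial_tM(d+sw,d+tw)=0$ there. By mollification and continuity, the increment of this function over any rectangle in $\{s\le t\}$ is zero. With $d_t=d+tw$, we obtain
\[
M(d_s,d_t)-M(d_s,d)=M(d,d_t)-M(d,d),\qquad s\le0\le t.
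\]
Thus the affine functions $S(f(d_s,d_t))-S(f(d_s,d))$ and $S(f(d,d_t))-S(f(d,d))$ have the same slope. Take the inner product of the display with $w$ and integrate in $t$ from $0$, using $M=\nabla_bJ_2$. This shows that they also have the same value at $d_t$. Hence they are equal.
\end{proof}

For the rest of this appendix $f$ is also unanimous, so that $\nu=\mu$. Define the option sets
\[
O_1(d)=\{a\in\Theta:f(a,d)=a\},\qquad O_2(d)=\{b\in\Theta:f(d,b)=b\}.
\]
Both contain $d$. By strategyproofness, every value of $f(\cdot,d)$ that lies in $\Theta$ belongs to $O_1(d)$, and likewise for $O_2(d)$. When $d$ is fixed, orthogonality and projections refer to the inner product $g_d$.

\begin{lemma}[Dual Cones]\label{lem:cones}
The sets $O_1(d),O_2(d)$ are convex. If $K_1(d),K_2(d)$ are their closed tangent cones at $d$, then
\begin{equation}\label{eq:first}
f(d+w,d)=d+\Pi_{K_1}w+o(|w|),\qquad f(d,d+w)=d+\Pi_{K_2}w+o(|w|).
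\end{equation}
For almost every $d$, $\ K_1=\{u:g_d(u,v)\ge0\text{ for all }v\in K_2\}$.
\end{lemma}

\begin{proof}
The function $D(a,f(a,d))=A(a)-J_1(a,d)$ is nonnegative. By Lemma~\ref{lem:reg}(i) it is convex in $a$ for almost every $d$, and hence for every $d$ by continuity. So its zero set $O_1(d)$ is convex.

The rule $f=\mu^{-1}\circ M$ is locally Lipschitz. For small $w$, the point $f(d+w,d)$ therefore lies in $O_1(d)$ within distance $O(|w|)$ of $d$. It minimizes $D(d+w,\cdot)$ over $O_1(d)$. For $z=O(|w|)$ we have
\[
D(d+w,d+z)=\tfrac12g_d(w-z,w-z)+o(|w|^2).
\]
After rescaling by $|w|$, every limit of minimizers lies in $K_1$ and is at least as close to the limit of $w/|w|$ as any feasible direction of $O_1(d)$. It is thus the projection onto $K_1$. This proves Eq.~\eqref{eq:first}, the case of group 2 being symmetric.

On a line $d_t=d_0+tw$, Lemma~\ref{lem:reg}(iii) says that $M(d_s,d_t)-\mu(d_s)$ is additive over adjacent intervals $[s,t]$. Hence $M(d_s,d_t)=\Phi(s)+\Psi(t)$ for $s\le t$, with $\Phi,\Psi$ Lipschitz and $\Phi(t)+\Psi(t)=\mu(d_t)$. Where these are differentiable, Eq.~\eqref{eq:first} computes $\Psi'$ from the right and $\Phi'$ from the left, and gives
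\[
w=\Pi_{K_2}w-\Pi_{K_1}(-w).
\]
By Fubini's theorem, this holds at almost every $d$ for a countable dense set of $w$, and then for all $w$. The range of $w\mapsto w-\Pi_{K_2}w$ is the polar cone of $K_2$. So $-K_1$ is that polar cone.
\end{proof}

Call $d$ \emph{regular} if the last assertion of Lemma~\ref{lem:cones} holds there. At such a point, Moreau's decomposition \citep{moreau} says that every $w$ is uniquely $v-u$ with $u\in K_1$, $v\in K_2$ and $g_d(u,v)=0$, namely $v=\Pi_{K_2}w$ and $u=\Pi_{K_1}(-w)$. We call $(u,v)$ a \emph{complementary pair}. For $u\in E$, define the subspace of directions that preserve the ties of $u$:
\[
F(u)=\big\{z\in E:\ \ip{z}{r(x,y)-r(x,y')}=0\text{ whenever }\ip{u}{r(x,y)-r(x,y')}=0\big\}.
\]
It contains $u$. The family $\mathcal F=\{F(u):u\in E\}$ is finite, and $F(0)=\{0\}$ by Assumption~\ref{ass}.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $d$ is regular and $(u,v)$ is a complementary pair, then $v\perp F(u)$ and $u\perp F(v)$.
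\end{lemma}

\begin{proof}
We may assume $u,v\ne0$. Let $C_1=K_1\cap v^\perp$ and $C_2=K_2\cap C_1^\perp$. Then $u\in C_1$, $v\in C_2$ and $C_1=K_1\cap C_2^\perp$. Their spans $U$ and $V$ are orthogonal. A linear function that is nonnegative on a convex cone and vanishes at a relative interior point vanishes on the cone. Hence
\[
K_1\cap(v')^\perp=C_1,\qquad K_2\cap(u')^\perp=C_2\qquad\text{for }u'\in\ri C_1,\ v'\in\ri C_2.
\]
The cone $\Gamma=\ri C_2-\ri C_1$ is open in $U\oplus V$. Take a small $w=v'-u'\in\Gamma$. By Lemma~\ref{lem:reg}(iii), for $\lambda,\lambda'\in(0,1]$ the points $a=f(d-\lambda w,d)$ and $b=f(d,d+\lambda'w)$ satisfy
\begin{equation}\label{eq:par}
A^*\big(\mu(a)+\mu(b)-\mu(d)\big)=A^*(\mu(a))+A^*(\mu(b))-A^*(\mu(d)).
\end{equation}
Write $a(w),b(w)$ for these points when $\lambda=\lambda'=1$. Keep $\lambda=1$ and let $\lambda'\to0$. By Eq.~\eqref{eq:first}, $\mu(b)-\mu(d)=\lambda'g_dv'+o(\lambda')$. The first-order term of Eq.~\eqref{eq:par} then gives $g_d(a(w)-d,v')=0$. Convexity of $O_1(d)$ gives $a(w)-d\in K_1$, and so $a(w)-d\in U$. Symmetrically, $b(w)-d\in V$.

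The continuous map $w\mapsto b(w)-a(w)$ thus takes values in $U\oplus V$, and it equals $w+o(|w|)$. Fix a closed ball $B\subset\Gamma$, and let $B'$ be the concentric ball of half the radius. For small $\delta>0$ and $z\in\delta B'$, the map $w\mapsto z+w-(b(w)-a(w))$ sends $\delta B$ into itself. By Brouwer's theorem, $z=b(w)-a(w)$ for some $w\in\delta B$. Since $U\cap V=\{0\}$, this determines $a(w)$ and $b(w)$. So Eq.~\eqref{eq:par} holds on nonempty open subsets of $(d+U)\times(d+V)$ arbitrarily close to $(d,d)$. By analyticity it holds on a neighborhood of $(d,d)$ in that space.

Now put $a=d+tu$ and $b=d+sv$, and differentiate Eq.~\eqref{eq:par} twice in $s$ at $0$. With $\xi=g_dv$ and $\eta=\partial_s^2\mu(d+sv)|_{s=0}$, the result is
\[
\xi^\top g_{d+tu}^{-1}\,\xi=g_d(v,v)-t\,u\cdot\eta .
\]
Both sides are analytic in $t$ on all of $\RR$, so this holds for all $t$. The left side is positive, which forces $u\cdot\eta=0$. The Cauchy--Schwarz inequality now gives
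\[
g_d(v,z)^2=(\xi\cdot z)^2\le g_d(v,v)\,g_{d+tu}(z,z)\qquad\text{for all }z\in E,\ t\in\RR .
\]
For $z\in F(u)$, the right side tends to zero as $t\to\infty$, by Lemma~\ref{lem:ties}. Thus $v\perp F(u)$. The other claim is symmetric.
\end{proof}

\begin{lemma}[Two Groups]\label{lem:two}
\emph{(a)} $P$ is block diagonal almost everywhere. \emph{(b)} If $E$ is a single block of dimension at least two, then $f$ is dictatorial.
\end{lemma}

\begin{proof}
For $U,V\in\mathcal F$, the set $\{d:g_d(U,V)=0\}$ is either all of $E$ or a null set, by analyticity. Take a regular $d$ outside these finitely many null sets. Let $Z(U,V)$ be the closed set of $w$ whose complementary pair has $u\in U\cap V^\perp$ and $v\in V\cap U^\perp$. By Lemma~\ref{lem:rigid}, these finitely many sets cover $E$. Those with nonempty interior then cover $E$ as well.

If $Z(U,V)$ has nonempty interior, the orthogonal subspaces $U\cap V^\perp$ and $V\cap U^\perp$ span $E$. Since $U$ is orthogonal to the second, it equals the first. Likewise $V$ equals the second. So $E=U\oplus V$ and $g_d(U,V)=0$, and by the choice of $d$ this is a splitting. We have shown the following.
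\begin{quote}
$(\ast)$ For almost every $d$ and every $w$, the vector $\Pi_{K_2(d)}w$ is the projection of $w$ onto some sum of blocks.
\end{quote}

(a) We have
\[
Q(a,a+\varepsilon w)=\partial_w\,\frac{M(a,a+\varepsilon w)-\mu(a)}{\varepsilon},\qquad
(P+Q)(a,a+\varepsilon w)=\partial_a\big[M(a,a+\varepsilon w)\big].
\]
By Eq.~\eqref{eq:first} and dominated convergence, these tend as distributions to $g_a\partial_w(\Pi_{K_2(a)}w)$ and $g_a$. Lemma~\ref{lem:reg}(ii) therefore gives
\[
P(a,a+w)=g_a-g_a\,\partial_w\big(\Pi_{K_2(a)}w\big)\qquad\text{almost everywhere.}
\]
If a Lipschitz map agrees at each point with one of finitely many linear maps, its derivative is almost everywhere one of them. By $(\ast)$, $P$ is block diagonal.

(b) Here $(\ast)$ says that $\Pi_{K_2(d)}w\in\{0,w\}$. Since $E\setminus\{0\}$ is connected, $K_2(d)$ is $\{0\}$ or $E$. In the first case $O_2(d)=\{d\}$. The range of $f(d,\cdot)$ is connected and meets the open set $\Theta$ only at $d$, so $f(d,\cdot)\equiv d$. In the second case $K_1(d)=\{0\}$, and $f(\cdot,d)\equiv d$ in the same way. If the first case held at $d$ and the second at $d'\neq d$, then $f(d,d')$ would equal both points. So one case holds almost everywhere, and continuity finishes the proof.
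\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Ties]\label{lem:ties}
If $z\in F(u)$, then $g_{d+tu}(z,z)\to0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
For each prompt, $\pi^{d+tu}$ concentrates on the responses that maximize $\ip ur$. The function $\ip zr$ is constant on those responses, so each variance in Eq.~\eqref{eq:g} tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
(a) For $u\in U$ and $v\in V$, let $Z_x(s,t)=\EE_{\pi^d(\cdot\mid x)}e^{\ip{su+tv}{r}/\beta}$. Then
\[
A(d+su+tv)-A(d)=\beta\sum_x\rho(x)\log Z_x(s,t).
\]
Independence makes each $Z_x$ factor, which gives a splitting.

Conversely, assume a splitting. For real $t$, the meromorphic function $\sum_x\rho(x)\,\partial_sZ_x/Z_x$ of $s\in\mathbb C$ does not depend on $t$. Every zero of every $Z_x(\cdot,t)$ is a pole of it, because the residues are positive and cannot cancel. So these zeros lie in a fixed discrete set. By the argument principle, their multiplicities do not depend on $t$.

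The functions $Z_x(\cdot,t)$ and $Z_x(\cdot,0)$ are entire of exponential type and have the same zeros. By Hadamard's factorization theorem, their ratio is the exponential of an affine function of $s$. For real $s$ the ratio is an average of $e^{t\ip vr/\beta}$, so it is positive and bounded. It is therefore constant, and $Z_x(s,t)=Z_x(s,0)Z_x(0,t)$. As $u,v$ were arbitrary, the joint moment generating function of the two families factors.

(b) The summands of splittings are exactly the common invariant subspaces of the operators $g_o^{-1}g_d$, $d\in H$, and the other summand is the $g_o$-orthogonal complement. These operators are self-adjoint for $g_o$. So $E$ is a $g_o$-orthogonal sum of irreducible invariant subspaces $E_1,\dots,E_L$.

There are finitely many invariant subspaces. Indeed, let $U\oplus V$ be a splitting, $u\in U$ and $z\in F(u)$, and let $z_V$ be the $V$-component of $z$. Then $g_{o+tu}(z,z)\ge g_o(z_V,z_V)$ for all $t$, so $z\in U$ by Lemma~\ref{lem:ties}. Thus $U$ is the union of the finitely many subspaces $F(u)$, $u\in U$, and hence belongs to $\mathcal F$.

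If two of the $E_j$ were isomorphic as modules over these operators, the graphs of the scalar multiples of an isomorphism would give infinitely many invariant subspaces. So they are pairwise non-isomorphic. Every invariant subspace is then a sum of some of them.
\end{proof}

\begin{lemma}[Target Sets]\label{lem:target}
Let $p\in(-\infty,1]$.

\emph{(a)} Every $d\in\Delta^\circ$ is the unique optimum of some type $(\alpha,c)$.

\emph{(b)} Let $b\in\Delta^\circ$, $\alpha_i\propto b_i^{2-p}$ and $\phi(s)=\dist(s,W^\alpha_{p,1})$. Near $s=0$, the nearest point $z(s)$ of $W^\alpha_{p,1}$ is smooth, and $z(0)$ is a positive multiple of $b$. Uniformly for bounded $s$,
\[
\dist(s,W^\alpha_{p,c})=c\,\phi(s/c)=c\,\phi(0)-\ip bs/\|b\|_2+O(1/c).
\]
Near $0$, $\nabla\phi(s)$ is a negative multiple of a smooth function $\omega(s)\in\Delta^\circ$ with
\[
\omega(0)=b,\qquad \omega'(0)s=-\kappa\big(s-\ip{\one}{s}b\big),\qquad
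\kappa=\frac{1-p}{(2-p)\ip{\one}{z(0)}}.
\]
\end{lemma}

\begin{proof}
(a) Choose $\lambda>0$ so that $z=S(d)+\lambda d$ has positive coordinates. Let $\alpha_i\propto d_iz_i^{1-p}$, and let $c$ be the weighted $p$-mean of $z$. The convex set $W^\alpha_{p,c}$ has inner normal $d$ at $z$, so it lies in $\{z':\ip{d}{z'}\ge\ip dz\}$. The loss at $d'$ is therefore at least $\lambda\|d\|_2+D(d,d')/\|d\|_2$, while the loss at $d$ is $\lambda\|d\|_2$.

(b) Let $\psi(z)=\sum_i\alpha_i(z_i^p-1)/p$, read as $\sum_i\alpha_i\log z_i$ for $p=0$. This function is concave, and $W^\alpha_{p,1}$ is the closure of $\{z>0:\psi(z)\ge0\}$. A positive vector $z$ is the nearest point to $s$ if
\[
z-s=\lambda\nabla\psi(z),\qquad\psi(z)=0,\qquad\lambda>0.
\]
Let $z^0$ be the positive multiple of $b$ with $\psi(z^0)=0$. By the choice of $\alpha$, the number $\theta=\alpha_i(z_i^0)^{p-2}$ does not depend on $i$. Hence $\nabla\psi(z^0)=\theta z^0$ and $\nabla^2\psi(z^0)=-(1-p)\theta I$. So $(z^0,1/\theta)$ solves the system at $s=0$, and the linearized system is
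\[
(2-p)\dot z=\dot s+\dot\lambda\,\theta z^0,\qquad \ip{z^0}{\dot z}=0.
\]
It has a unique solution, so the implicit function theorem makes $z(s)$ smooth. We have $\nabla\phi(s)=-(z-s)/\|z-s\|_2$ and $W^\alpha_{p,c}=cW^\alpha_{p,1}$, which give the expansion.

Finally, set $\omega=(z-s)/\ip{\one}{z-s}$. The vector $\dot z-\dot s$ equals $-\frac{1-p}{2-p}\dot s$ plus a multiple of $b$. The normalization removes that multiple and gives the stated derivative.
\end{proof}

\end{document}
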